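\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Fragility of Confounded Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-state, two-type observational learning model with continuous bounded signal densities, Wang (2021) showed that, outside a first category set of signals, almost every public payoff shock eliminates confounded learning. We give a short elementary proof, which also shows that for each signal outside a first category set the exceptional shocks are countable.
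\end{abstract}

\section{Introduction}

A half-full restaurant may tell a passer-by nothing about its kitchen. If some diners like spicy food and others avoid it, the crowd can be equally large whether the food is spicy or mild, although every diner acts on what he or she knows.

Banerjee \cite{Banerjee} and Bikhchandani, Hirshleifer and Welch \cite{BHW} showed that learning from others can stop because people cease to use their private information. Smith and S{\o}rensen \cite{SS} found the different failure just described, called confounded learning: private information is still used, but opposed preferences cancel its effect on what is observed. At a confounded belief $\lambda$, an action $b$ is equally likely in the two states $A$ and $B$.

Wang \cite{Wang} added a public shock that changes the payoff of $b$ by $c$ in some periods. A confounded belief must then satisfy
\begin{equation}\label{eq:intro}
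\Pr(b\mid A,\lambda,0)=\Pr(b\mid B,\lambda,0),\qquad
\Pr(b\mid A,\lambda,c)=\Pr(b\mid B,\lambda,c).
\end{equation}
The main theorem of \cite{Wang} says that, for all signals outside a first category set, almost every $c$ leaves no confounded belief. The proof given there is the only earlier one we know. It describes the closure of the set of signals whose exceptional shocks have measure at least $1/n$. It then produces real-analytic densities from two approximation theorems of Whitney, corrects them until they are signals again, and studies zeros of analytic functions. Signals of unbounded or partially bounded strength require a further argument about extreme beliefs.

This article gives a proof that needs none of these steps. We read \eqref{eq:intro} as two equations in the two unknowns $(\lambda,c)$. Mixing a little of a nearly binary signal into the given one shifts each equation, locally, by a constant, and two such signals shift the two equations independently. Suitable small shifts make the solutions isolated, and isolated points are countable. Only calculus and basic facts about null sets are used, and all signal strengths are treated together.

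The conclusion is also somewhat stronger. The exceptional shocks are countable rather than just null, and the technical truncation of the set of shocks in \cite[Assumption 8]{Wang} is not needed. The part of the theorem on mixed learning, stated in \cite{Wang} for small shocks, holds for every shock whose confounding region is nonempty.

The model, the theorem, the function $G_f$ below and the use of compactness to pass to limits of signals all come from \cite{Wang}. Shifting a map by a regular value is the standard transversality argument based on Sard's theorem \cite{Sard,GP}, familiar in economics from Debreu \cite{Debreu}. We prove the easy case of Sard's theorem that we use. Our contribution is the observation that nearly binary signals produce these shifts without leaving the set of signals. For other forms of confounding, which arise when outcomes are observed in place of actions, see Danenberg and Wolitzky \cite{DW}.

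Sections \ref{sec:model}--\ref{sec:types} recall the model, its solution and the kinds of long run learning. Section \ref{sec:result} states the theorem, and Section \ref{sec:proof} proves its main part.

\section{The Model with a Public Shock}\label{sec:model}

The state is $A$ or $B$, with equal prior probabilities. Players move one at a time and choose $a$ or $b$. Each is privately of the match type with probability $p\in(0,1)$, and of the mismatch type otherwise. Payoffs are
\[
\begin{array}{c|cc}
\text{match}&a&b\\\hline
A&u&\chi\\
B&0&1+\chi
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\text{mismatch}&a&b\\\hline
A&0&v+\chi\\
B&1&\chi
\end{array}
\]
where $u,v>0$ and $u\ne v$. In each period $\chi$ equals $c$ with a fixed probability in $(0,1)$, and equals $0$ otherwise. Types and shocks are drawn independently of everything else. We take $c$ in $D=(-1,u)\cap(-v,1)$, since outside $D$ one type has a weakly dominant action.

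A player sees all earlier actions, all values of $\chi$ including the current one, and a private signal $s\in I=(\underline s,\overline s)$, where $0\le\underline s<\frac12<\overline s\le1$. Signals are i.i.d.\ given the state, with continuous bounded densities $f^A,f^B$ on $I$ and distribution functions $F^A,F^B$. The value $s$ is the probability of $A$ given the signal alone, so $f^B(s)=f^A(s)(1-s)/s$. Thus $f=f^A$ determines the signal, and
\[
f^B-f^A=fw,\qquad\text{where } w(s)=\frac{1-2s}{s}.
\]

\section{Solution of the Model}\label{sec:solution}

Let $\lambda\in(0,\infty)$ be the public odds of $B$ against $A$. A player with signal $s$ has odds $\lambda(1-s)/s$. Under shock $c$, the match type therefore chooses $b$ when $s<m(\lambda,c)$, and the mismatch type when $s>mm(\lambda,c)$, where
\begin{equation}\label{eq:cutoffs}
\frac{m(\lambda,c)}{1-m(\lambda,c)}=\lambda\,\frac{1+c}{u-c},\qquad
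\frac{mm(\lambda,c)}{1-mm(\lambda,c)}=\lambda\,\frac{1-c}{v+c}.
\end{equation}
Both cutoffs are smooth on $(0,\infty)\times D$ and increase with $\lambda$. As $c$ grows, $m$ strictly increases and $mm$ strictly decreases. The probability of $b$ given $s$ is the step function
\[
\pi(s;\lambda,c)=p\,\mathbf 1\{s<m(\lambda,c)\}+(1-p)\,\mathbf 1\{s>mm(\lambda,c)\}.
\]
Put $G_f(\lambda,c)=\Pr(b\mid B,\lambda,c)-\Pr(b\mid A,\lambda,c)$. Then
\begin{equation}\label{eq:G}
G_f(\lambda,c)=\int_I\pi(s;\lambda,c)f(s)w(s)\,ds
=p\,\Delta_f\big(m(\lambda,c)\big)-(1-p)\,\Delta_f\big(mm(\lambda,c)\big).
\end{equation}
Here $\Delta_f=F^B-F^A$ vanishes outside $I$, and
\begin{equation}\label{eq:Delta}
\Delta_f(x)=\int_{\underline s}^{x}fw=-\int_x^{\overline s}fw\qquad(x\in I).
\end{equation}
A belief $\lambda\in(0,\infty)$ is \emph{stationary} if it solves \eqref{eq:intro}, that is, if
\begin{equation}\label{eq:system}
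G_f(\lambda,0)=G_f(\lambda,c)=0.
\end{equation}

As in \cite{SS}, in state $A$ the public belief $\lambda_t$ is a nonnegative martingale, so it has a finite limit almost surely. A positive limit is almost surely stationary. Indeed, Bayes' rule gives $|\lambda_{t+1}/\lambda_t-1|\ge|G_f(\lambda_t,\chi_t)|$ whichever action is taken, $G_f$ is continuous, and both values of $\chi_t$ occur infinitely often.

\section{Types of Long Run Learning}\label{sec:types}

A type is active when its cutoff lies in $I$. The \emph{confounding region} and the \emph{herding region} under shock $c\in D$ are
\[
\E_c=\{\lambda>0: m(\lambda,c),\,mm(\lambda,c)\in I\},\qquad
H_c=\{\lambda>0: m(\lambda,c),\,mm(\lambda,c)\notin I\}.
\]

\begin{definition}
A stationary belief is \emph{confounded} if it lies in $\E_0\cap\E_c$, and \emph{herding} if it lies in $H_0\cap H_c$. It is \emph{mixed} of the first type if it lies in $\E_0\cap H_c$, and of the second type if it lies in $H_0\cap\E_c$.
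\end{definition}

In \cite{Wang} these names are given to long run beliefs. Since such beliefs are stationary, excluding a kind of stationary belief excludes that kind of long run learning. The confounded beliefs of the model without shocks lie in $\E_0$.

\section{The Fragility Theorem}\label{sec:result}

The following result contains Theorems 6 and 10 of \cite{Wang}. Let
\[
C=\{c\in D\setminus\{0\}:\E_c\ne\emptyset\}.
\]

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, distinct $u,v>0$, and $I$, such that $\E_0\neq\emptyset$.
\begin{enumerate}
\item[(i)] For almost all signals, there are only countably many $c\in C$ for which \eqref{eq:system} has a solution in $\E_0\cap\E_c$. For all other $c\in C$ there is no confounded learning.
\item[(ii)] For every $c\in C$, in particular for every sufficiently small $c\neq0$, we have $\E_0\cap H_c=\emptyset$. So there is no mixed learning of the first type, whatever the signal.
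\item[(iii)] For almost all signals, there are only countably many $c\in C$ for which some belief in $\E_0$ is stationary. For all other $c\in C$, no confounded belief of the model without shocks stays stationary.
\end{enumerate}
\end{theorem}

Countable sets are null, so (i) and (iii) imply the statements of \cite{Wang}, which concern almost every $c$ in a subset of $C$. ``Almost all signals'' has the same meaning as there. The set of signals is
\[
\F=\Big\{f\in C^0(I):\ f\ge0,\ \ \sup_I\frac{f(s)}{s}<\infty,\ \ \int_If=1,\ \ \int_Ifw=0\Big\},
\]
with the topology of the supremum norm. (Since $f(s)/s=f^A(s)+f^B(s)$, the second condition says that both densities are bounded.)

\begin{definition}
A statement holds for \emph{almost all signals} if it holds outside a first category subset of $\F$, that is, outside a countable union of nowhere dense sets.
\end{definition}

We use two features of $\F$. First, it is convex. Second, it contains \emph{nearly binary signals}. Given $x<\frac12<y$ in $I$, take continuous nonnegative bumps, positive at $x$ and at $y$ respectively, and supported in small closed intervals around these points. Since $w(x)>0>w(y)$, a positive combination $g$ of the two bumps has $\int gw=0$ and $\int g=1$. Hence $g\in\F$.

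Part (i) is proved in the next section. The other two parts are quick.

\begin{proof}[Proof of (ii)]
Suppose $\lambda\in\E_0\cap H_c$. Changing the shock from $0$ to $c$ moves the two cutoffs in opposite directions, and both leave $I$. So one ends at or above $\overline s$, and the other at or below $\underline s$. Raising $\lambda$ keeps the former outside $I$, and lowering $\lambda$ keeps the latter outside. Thus $\E_c=\emptyset$ and $c\notin C$. Finally, $C$ contains all small $c\ne0$, because by continuity a given point of $\E_0$ lies in $\E_c$ for such $c$.
\end{proof}

\begin{proof}[Proof of (iii), given (i)]
For a rational $q\in I\setminus\{\frac12\}$, the set $\{f\in\F:f(q)=0\}$ is closed. It has empty interior, since we can mix in a nearly binary signal that is positive at $q$. So almost all signals are positive at every such $q$. For these signals $\Delta_f>0$ on $I$, by the first integral in \eqref{eq:Delta} if $x\le\frac12$ and by the second if $x\ge\frac12$.

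Take such a signal, and let $\lambda\in\E_0$ be stationary for some $c\in C$. By (ii), at least one of $m(\lambda,c)$ and $mm(\lambda,c)$ lies in $I$. If only one did, the right side of \eqref{eq:G} would have exactly one nonzero term, contradicting $G_f(\lambda,c)=0$. Hence $\lambda\in\E_0\cap\E_c$, and (i) applies.
\end{proof}

Corollary 11 of \cite{Wang} improves in the same way.

\begin{corollary}
If $I=(0,1)$, then for almost all signals, and all $c\in D$ outside a countable set depending on the signal, the public belief almost surely concentrates on the true state.
\end{corollary}

Indeed, now $\E_c=(0,\infty)$ for every $c\in D$, so (i) leaves no stationary belief. By Section \ref{sec:solution}, $\lambda_t\to0$ in state $A$. In state $B$ the same reasoning applies to the martingale $1/\lambda_t$.

\section{Proof of the Main Part}\label{sec:proof}

Let $\Omega$ be the open set of points $z=(\lambda,c)\in(0,\infty)\times D$ at which the four cutoffs
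\[
m(\lambda,0),\quad mm(\lambda,0),\quad m(\lambda,c),\quad mm(\lambda,c)
\]
lie in $I$ and are distinct. By \eqref{eq:cutoffs}, their odds are $\lambda$ times $\frac1u$, $\frac1v$, $\frac{1+c}{u-c}$ and $\frac{1-c}{v+c}$. The first two of these numbers differ, the third strictly increases in $c$, and the fourth strictly decreases. So asking for distinct cutoffs discards only finitely many shocks. It is therefore enough to show that, for almost all $f$, the map
\[
\Phi_f(\lambda,c)=\big(G_f(\lambda,0),\,G_f(\lambda,c)\big)
\]
has countably many zeros in $\Omega$.

By \eqref{eq:G} and \eqref{eq:Delta}, $\Phi_f$ is linear in $f$ and is $C^1$ on $\Omega$. Its Jacobian determinant is
\[
J_f(\lambda,c)=\partial_\lambda G_f(\lambda,0)\;\partial_cG_f(\lambda,c).
\]
We need two propositions. The second is an easy case of Sard's theorem.

\begin{proposition}\label{prop:shift}
Every point of $\Omega$ lies in a bounded open rectangle $R\subset\Omega$ for which there are signals $g_1,g_2\in\F$ such that $\Phi_{g_1}$ and $\Phi_{g_2}$ are constant on $R$, with linearly independent values $d_1,d_2\in\R^2$.
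\end{proposition}

\begin{proposition}\label{prop:sard}
For every $f\in\F$ and every bounded open rectangle $R\subset\Omega$, the set of critical values $\{\Phi_f(z):z\in R,\ J_f(z)=0\}$ has empty interior in $\R^2$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Cover $\Omega$ by countably many closed discs $K$, each contained in a rectangle $R$ from Proposition \ref{prop:shift}. (Discs with rational center and radius suffice.) For each $K$ let
\[
N_K=\{f\in\F:\ \Phi_f(z)=0\text{ and }J_f(z)=0\text{ for some }z\in K\}.
\]
If $f$ belongs to no $N_K$, the zeros of $\Phi_f$ in $\Omega$ are isolated by the inverse function theorem, and hence countable. It remains to show that each $N_K$ is nowhere dense.

\emph{$N_K$ is closed.} Let $f_n\in N_K$, with corresponding points $z_n\in K$, converge uniformly to $f\in\F$. By the second integral in \eqref{eq:Delta}, $\Delta_{f_n}\to\Delta_f$ and $\Delta_{f_n}'\to\Delta_f'$ uniformly on compact subsets of $I$. So $\Phi_{f_n}\to\Phi_f$ and $J_{f_n}\to J_f$ uniformly on $K$. Both $\Phi_f$ and $J_f$ therefore vanish at a cluster point of $(z_n)$, and $f\in N_K$.

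\emph{$N_K$ has empty interior.} For $f\in\F$ and $\tau_1,\tau_2>0$, the mixture
\[
f_\tau=\frac{f+\tau_1g_1+\tau_2g_2}{1+\tau_1+\tau_2}
\]
is a signal, and $f_\tau\to f$ as $\tau\to0$. On $R$ we have
\[
(1+\tau_1+\tau_2)\,\Phi_{f_\tau}=\Phi_f+\tau_1d_1+\tau_2d_2 .
\]
So if $f_\tau\in N_K$, then $-\tau_1d_1-\tau_2d_2$ is a critical value of $\Phi_f$ on $R$. As $\tau$ ranges over $(0,\varepsilon)^2$, these vectors fill a nonempty open set. By Proposition \ref{prop:sard}, there are thus arbitrarily small $\tau$ with $f_\tau\notin N_K$.
\end{proof}

We finish by proving the two propositions.

\begin{proof}[Proof of Proposition \ref{prop:shift}]
Fix $z_0=(\lambda_0,c_0)\in\Omega$. Let $I'$ be $I$ with $\frac12$ and the four cutoffs at $z_0$ removed, and put
\[
\kappa(s)=\big(\pi(s;\lambda_0,0),\,\pi(s;\lambda_0,c_0)\big)\qquad(s\in I').
\]
For $x<\frac12<y$ in $I'$, take a nearly binary signal $g$ supported in two closed subintervals of $I'$ around $x$ and $y$. Then $gw$ has some integral $\mu>0$ over the first interval, and integral $-\mu$ over the second. For $z$ near $z_0$, each cutoff stays on the same side of each interval. So the integral in \eqref{eq:G} gives
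\[
\Phi_g(z)=\mu\,\big(\kappa(x)-\kappa(y)\big)\qquad\text{for all $z$ near $z_0$}.
\]
It suffices to show that the vectors $\kappa(x)-\kappa(y)$ span $\R^2$. Their span contains $\kappa(s)-\kappa(s')$ for all $s,s'\in I'$: if $s$ and $s'$ lie on the same side of $\frac12$, compare both with a point on the other side. Because the four cutoffs are distinct, taking $s$ and $s'$ just below and just above $m(\lambda_0,0)$ gives $(p,0)$. Doing the same at $m(\lambda_0,c_0)$ gives $(0,p)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sard}]
The critical values of a $C^1$ function $\varphi$ on an open interval of finite length $L$ form a null set. Indeed, for any $\varepsilon>0$ the open set $\{|\varphi'|<\varepsilon\}$ is a countable disjoint union of intervals, whose images have total length at most $\varepsilon L$ by the mean value theorem.

Write $R=R_1\times R_2$. Choose $y_1$ that is not a critical value of $G_f(\cdot,0)$ on $R_1$. The solutions $\lambda\in R_1$ of $G_f(\lambda,0)=y_1$ are isolated, hence countable. Choose $y_2$ that is not a critical value of $G_f(\lambda,\cdot)$ on $R_2$ for any of these $\lambda$. Then both factors of $J_f$ are nonzero at every point of $R$ where $\Phi_f=(y_1,y_2)$. Each choice avoids only a null set, so $(y_1,y_2)$ can be found in any prescribed open rectangle.
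\end{proof}

\section{Conclusion}

Confounded learning is fragile because, apart from finitely many shock values, periods with and without the shock use different cutoffs. A small change in the signal can then move the two conditions for an uninformative action independently.

The proof asks little of the topology on signals. It needs only that convergence implies uniform convergence, and that mixtures depend continuously on their weights. It therefore applies unchanged to the norm $\sup_I|f(s)/s|$, which controls both densities. This norm is equivalent to the supremum norm when $\underline s>0$, and it makes $\F$ complete even when $\underline s=0$. By Baire's theorem, the signals for which the conclusions of Theorem \ref{thm:main} hold are thus dense in $\F$ for either norm.

\end{document}
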